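# Evaluation Complexity of Manifold Sampling and the Price of a Nonconvex Outer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a smooth map $F:\mathbb R^n\to\mathbb R^r$ are needed to find an approximately stationary point of $h\circ F$ when $h$ is Lipschitz but neither smooth nor convex. Stationarity is measured as in manifold sampling: subgradients of $h$ collected within $\delta$ of $F(x)$, multiplied by the Jacobian at $x$, must have a convex combination of norm at most $\epsilon$. For fixed Lipschitz constants and initial gap, we give a manifold sampling algorithm that uses $O(n\epsilon^{-2}+\sqrt n\,\epsilon^{-1}\delta^{-1/2})$ values of $F$ and polynomially many gradients of $h$. We prove that the second term is necessary for every randomized method making at most $e^{cn}$ local queries to $h$, provided that $n$ is large, the term is at most $e^{cn}$, and the Jacobian may be polynomially large. Under these conditions the algorithm is optimal for $\delta=O(\epsilon^2/n)$. Under the strong RSA assumption, and for inverse-polynomial tolerances, the same lower bound holds for every polynomial-time method, even one that is given $h$ as an explicit piecewise affine circuit. In contrast, a method that solves its subproblems globally needs only $O(n\epsilon^{-2}+n\log\log(K/\delta))$ values, where $K\ge1$ bounds the Jacobian.

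**Key words.** Composite Nonsmooth Optimization, Manifold Sampling, Derivative-Free Optimization, Lower Bounds

**AMS subject classifications.** 90C56, 90C60, 49J52

## 1. Introduction

We consider the minimization over $\mathbb R^n$ of
$$f(x)=h(F(x)),\tag{1.1}$$
where $F$ is expensive to evaluate and $h$ is cheap. We write $\nabla F(x)\in\mathbb R^{n\times r}$ for the matrix of component gradients. Unmarked norms are Euclidean or spectral.

**Assumption 1.** *The function $h:\mathbb R^r\to\mathbb R$ is $G$-Lipschitz. The Jacobian $\nabla F$ is $L$-Lipschitz and satisfies $\|\nabla F\|\le K$. The starting point satisfies $f(x^0)-\inf f\le D$. The constants $G,L,K,D$ are known.*

Larson, Menickelly, and Wild [20] introduced manifold sampling for $h=\|\cdot\|_1$. Their idea is to pair a single approximate Jacobian with many samples of the outer function. They stressed that the idea does not depend on convexity of $h$, and they left open both a worst-case rate and a verifiable termination certificate. The question of a rate was raised again when the method was extended to nonconvex continuous selections [21]. A later method, GOOMBAH, spends much more computation on each model and often saves evaluations in practice [19]. One would therefore like to know what sampling $h$ can achieve, and whether full knowledge of $h$ achieves more.

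Let $p$ denote the price of a Jacobian: $p=n$ if an evaluation returns only $F(x)$, and $p=1$ if it also returns $\nabla F(x)$. The central quantity is
$$Q=\frac D\epsilon\sqrt{\frac{pL}{\delta}}.\tag{1.2}$$

Section 2 defines $(\delta,\epsilon)$-stationarity and reviews related work. Section 3 states two algorithms, and Section 4 analyzes them for $\epsilon^2\le GLD$.

* A manifold sampling algorithm uses $O(pGLD/\epsilon^2+Q)$ evaluations and polynomially many gradients of $h$ (Theorem 2).
* An algorithm with global subproblems replaces $Q$ by a term that is doubly logarithmic in $K/\delta$. It also certifies proximity to a point where $f$ itself has a small subgradient (Theorem 4). Its subproblems are convex when $h$ is convex.

Sections 5 and 6 contain the main results. They show that this improvement is out of reach of efficient methods when $h$ is nonconvex. Both concern large $n$ and allow $K$ to be polynomially large.

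* If $1/c\le Q\le e^{cn}$, every randomized method with at most $e^{cn}$ local queries to $h$ needs more than $cQ$ evaluations, where $c>0$ is absolute (Theorem 10).
* Under the strong RSA assumption, with $G=L=D=1$ and inverse-polynomial tolerances, every polynomial-time method needs more than $cQ$ evaluations even when it is handed a circuit for $h$ (Theorem 12).

In the range of Theorem 10, manifold sampling is thus optimal up to an absolute constant whenever $\delta\le\epsilon^2/(pG^2L)$. Theorem 12 shows, under its assumption, that the usual convention of counting evaluations and ignoring subproblem cost can understate the evaluations needed by every efficient method by an arbitrarily large polynomial factor.

## 2. Background

### 2.1. Approximate Stationarity

We write $\partial$ for the Clarke subdifferential, $\mathbf{co}$ for the convex hull, and $\mathcal B(x,\Delta)$ for a closed ball. Put
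$$\partial_\delta h(z)=\mathbf{co}\bigcup_{z'\in\mathcal B(z,\delta)}\partial h(z'),\qquad \chi_\delta(x)=\operatorname{dist}\big(0,\nabla F(x)\,\partial_\delta h(F(x))\big).$$
A point $x$ is *$(\delta,\epsilon)$-stationary* if $\chi_\delta(x)\le\epsilon$. This is the chain-rule stationarity of Yao, Lin, and Yang [26, Definition 4.5]. It has the same form as the generator sets of [20], with one Jacobian and many nearby subgradients of $h$. We will use the inclusion $\partial f(x)\subseteq\nabla F(x)\partial h(F(x))$ [5, Theorem 2.3.10].

### 2.2. Access to the Outer Function

An *evaluation* always refers to $F$. We consider two kinds of access to $h$.

A *local query* at $z$ reveals the germ of $h$ at $z$. This includes its value, its subdifferential and, if $h$ is piecewise affine, all essentially active affine pieces.

A *circuit* for $h$ is a straight-line program that computes $h$ exactly on $\mathbb R^r$ from rational affine operations and pairwise maxima. Equivalently, it is a ReLU network with rational weights. In this model an algorithm is a randomized Turing machine. It receives the circuit, evaluates $F$ at rational points, and reads as many binary digits of each answer as its running time allows.

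### 2.3. Related Work

For convex $h$, methods based on linearizing $F$ need $O(\epsilon^{-2})$ linearizations [2, 11], and derivative-free versions are analyzed in [12]. For nonconvex $h$, the guarantees for manifold sampling in [16, 19, 21] are asymptotic. The closest rate is that of [26], which reaches $(\delta,\epsilon)$-stationarity with $O(\delta^{-1}\epsilon^{-2})$ Jacobians. That method requires the exact proximal map of $h$, and in return its certificate uses a single subgradient. Theorem 2 gives $O(\epsilon^{-2}+\epsilon^{-1}\delta^{-1/2})$ Jacobians from gradients of $h$ alone.

For unstructured Lipschitz functions, Goldstein stationarity costs $O(\delta^{-1}\epsilon^{-3})$ gradients [27], which is tight for zero-respecting methods [17]. Getting near a point with a small subgradient requires exponentially many local queries [18]. These bounds do not distinguish queries to $h$ from evaluations of $F$.

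Algorithm 1 is analyzed by Steklov averaging. It reuses each Jacobian for $p$ iterations, much as lazy Hessians are reused in [9]. Evaluation bounds based on global subproblems appear in [3], for a different optimality measure. Drusvyatskiy, Ioffe, and Lewis [10] used Ekeland's principle to show that a short model step lies near an almost stationary point. Algorithm 2 builds on that idea and shrinks the distance quadratically while $\epsilon$ stays fixed.

The lower bounds borrow several devices. Hidden valleys go back to [24, 13], narrow hidden regions of descent to [18], and paths through codewords to [22]. The use of many thresholds to read bits from real numbers is familiar from [4], and the use of prime roots modulo an RSA number from [23]. Decatur, Goldreich, and Ron [7] combined wiretap coding with one-way functions to separate efficient from inefficient sample complexity in learning, and Lemma 9 is in their spirit. A gap between polynomial and exponential query budgets for perturbed objectives appears in [14]. We know of no earlier evaluation lower bound for (1.1) that depends on running time.

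## 3. Algorithms

In Sections 3 and 4 we assume $\epsilon^2\le GLD$. Given $F(x)$, forward differences with step $\varsigma$ approximate $\nabla F(x)$ to within $L\sqrt n\,\varsigma/2$. A Jacobian of any prescribed accuracy therefore costs at most $p$ further evaluations.

### 3.1. Manifold Sampling with Reused Jacobians

The first algorithm works at three scales. It refreshes the Jacobian after traveling a distance $\Delta$, the value of $F$ after a distance $\rho$, and the samples of $h$ after a distance $\tau$. Set
$$\Delta=\min\Big\{\frac{\epsilon}{16GL},\frac12\sqrt{\frac{p\delta}L}\Big\},\quad\rho=\frac\Delta p,\quad\nu=\min\Big\{\frac\delta2,\frac DG\Big\},\quad K_1=K+L\Delta,$$
$$I=\Big\lceil\frac{4GrK_1^2\rho}{\epsilon\nu}\Big\rceil,\quad\tau=\frac\rho I,\quad\bar k=\Big\lfloor\frac{24D}{\epsilon\rho}\Big\rfloor+1,\quad B=\Big\lceil\frac{192\,\bar kIG^2K_1^2}{\epsilon^2}\Big\rceil,$$
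and let $\mathcal C=[-\nu/\sqrt r,\nu/\sqrt r]^r\subseteq\mathcal B(0,\nu)$.

> **Algorithm 1: Manifold sampling.** For $k=0,\dots,\bar k-1$:
>
> 1. Evaluate $F(x^k)$. If $p$ divides $k$, compute a new $J$ with $\|J-\nabla F(x^k)\|\le L\Delta$.
> 2. Define $M(y)=F(x^k)+J^T(y-x^k)$ and set $x\leftarrow x^k$.
> 3. Repeat $I$ times:
>    * Draw $z^1,\dots,z^B$ independently and uniformly from $M(x)+\mathcal C$.
>    * Form $\mathfrak G=\{J\nabla h(z^1),\dots,J\nabla h(z^B)\}$ and $g=\mathbf{proj}(0,\mathbf{co}\,\mathfrak G)$.
>    * If $\|g\|\le\epsilon/2$, return $x$. Otherwise set $x\leftarrow x-\tau g/\|g\|$.
> 4. Set $x^{k+1}\leftarrow x$.

The sampled gradients exist almost surely by Rademacher's theorem. The algorithm never needs to find all the manifolds near $x$.

### 3.2. Global Subproblems

For $l\ge0$ define
$$\Delta_l=\frac{\epsilon\,2^{-l-2^l}}{128\,GL},\qquad\epsilon_l=\frac\epsilon2\big(1-2^{-l-1}\big),\qquad e_l=GL\Delta_l^2.$$
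A *level-$l$ step* from $x$ builds $M(y)=F(x)+J^T(y-x)$ with $\|J-\nabla F(x)\|\le L\Delta_l/2$. It then moves to a feasible point $x^+$ that solves
$$\text{minimize}\ \{h(M(y))+\epsilon_l\|y-x\|:y\in\mathcal B(x,\Delta_l)\}\tag{3.1}$$
to within $e_l$ of the global optimal value.

> **Algorithm 2: Global subproblems.**
>
> 1. Starting from $x^0$, take level-0 steps until one has length at most $\Delta_0/2$. Let this last step go from $y^0$ to $y^1$.
> 2. For $l=1,2,\dots$: if $\Delta_l\le\delta/(1+K)$, return $y^l$. Otherwise take a level-$l$ step from $y^l$ to $y^{l+1}$.

Problem (3.1) can always be solved by a finite grid search over values of $h$. For convex $h$ it is a convex problem, and for $h=\|\cdot\|_1$ it is a second-order cone program.

## 4. Analysis

### 4.1. Analysis of Algorithm 1

Let $\bar h(z)$ be the average of $h$ over $z+\mathcal C$. Then $|\bar h-h|\le G\nu\le D$, and $\nabla\bar h(z)$ is the average of $\nabla h$ over $z+\mathcal C$. The uniform densities on $z+\mathcal C$ and $z'+\mathcal C$ differ by at most $r\|z-z'\|/\nu$ in $L^1$. Hence $\nabla\bar h$ is $(Gr/\nu)$-Lipschitz.

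Call a sample *accurate* if the mean of its $B$ generators lies within $\epsilon/8$ of $J\nabla\bar h(M(x))$.

**Lemma 1.** *Let Assumption 1 hold. Any point returned by Algorithm 1 is $(\delta,\epsilon)$-stationary. If iteration $k$ is completed and all its samples are accurate, then*
$$\bar h(F(x^{k+1}))\le\bar h(F(x^k))-\epsilon\rho/8.$$

*Proof.* The ball $\mathcal B(x^k,\rho)$ lies within distance $p\rho=\Delta$ of the point where $J$ was computed. On this ball,
$$\|J-\nabla F\|\le2L\Delta,\qquad\|M-F\|\le2L\Delta\rho\le\delta/2.\tag{4.1}$$
Every sampled point therefore lies within $\delta$ of $F(x)$. On return, $\chi_\delta(x)\le\epsilon/2+2GL\Delta\le\epsilon$.

Every generator has inner product at least $\|g\|^2$ with $g$, and so does their mean. When a step is taken with an accurate sample, the derivative of $\bar h\circ M$ along $-g/\|g\|$ is thus at most $-3\epsilon/8$. Since $\|J\|\le K_1$, the step decreases $\bar h\circ M$ by at least
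$$\frac{3\epsilon\tau}8-\frac{GrK_1^2\tau^2}{2\nu}\ge\frac{\epsilon\tau}4.$$
The $I$ steps decrease it by at least $\epsilon\rho/4$. Finally, $M(x^k)=F(x^k)$, and by (4.1) replacing $M$ with $F$ at $x^{k+1}$ costs at most $2GL\Delta\rho\le\epsilon\rho/8$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $\epsilon^2\le GLD$. With probability at least $2/3$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point. It makes*
$$O\Big(\frac{pGLD}{\epsilon^2}+\frac D\epsilon\sqrt{\frac{pL}\delta}\Big)$$
*evaluations. The number of gradients of $h$ that it uses is polynomial in $n,r,G,L,K,D,1/\delta,1/\epsilon$.*

*Proof.* By Chebyshev's inequality, each sample is inaccurate with conditional probability at most $64G^2K_1^2/(B\epsilon^2)\le1/(3\bar kI)$. So all samples are accurate with probability at least $2/3$. In that event, completing all $\bar k$ iterations would decrease $\bar h\circ F$ by more than $3D$. This is impossible because $|\bar h\circ F-f|\le D$.

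There are at most $2\bar k+p$ evaluations, and $\bar k\le1+384\,pGLD/\epsilon^2+48Q$. There are at most $\bar kIB$ gradients of $h$. ∎

The proof remains valid if $g$ is the mean of the generators. Given a circuit for $h$, that version needs only polynomially many arithmetic operations.

### 4.2. Termination Certificates

The parameters of Algorithm 2 satisfy
$$\Delta_{l+1}\le\Delta_l/4,\qquad e_l=\epsilon2^{-l-6}\Delta_{l+1},\qquad\epsilon_{l+1}-\epsilon_l=\epsilon2^{-l-3}.\tag{4.2}$$
In a level-$l$ step, $|f-h\circ M|\le e_l$ on $\mathcal B(x,\Delta_l)$ and $h(M(x))=f(x)$. Comparing $x^+$ in (3.1) first with $x$ and then with a general $y$ gives
$$f(x^+)+\epsilon_l\|x^+-x\|\le f(x)+2e_l,\tag{4.3}$$
$$f(x^+)\le f(y)+\epsilon_l\|y-x^+\|+3e_l\quad\text{for all }y\in\mathcal B(x,\Delta_l).\tag{4.4}$$

**Lemma 3.** *Let Assumption 1 hold, and run Algorithm 2 without the stopping test in its second line. Then $\|y^{l+1}-y^l\|\le\Delta_l/2$ for all $l$.*

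*Proof.* The case $l=0$ holds by construction. If the claim holds for $l$, then $y^{l+2}\in\mathcal B(y^l,\Delta_l)$. Add (4.4) at level $l$, with $y=y^{l+2}$, to (4.3) at level $l+1$:
$$(\epsilon_{l+1}-\epsilon_l)\|y^{l+2}-y^{l+1}\|\le3e_l+2e_{l+1}\le4e_l.$$
Now apply (4.2). ∎

**Theorem 4.** *Let Assumption 1 hold and let $\epsilon^2\le GLD$. Algorithm 2 stops after*
$$O\Big(\frac{pGLD}{\epsilon^2}+p\log\log\Big(16+\frac{\epsilon(1+K)}{GL\delta}\Big)\Big)$$
*evaluations. Its output is $(\delta,\epsilon)$-stationary and lies within $\delta$ of a point $x^*$ such that*
$$f(y)\ge f(x^*)-\tfrac34\epsilon\|y-x^*\|\quad\text{whenever }\|y-x^*\|\le\frac{\epsilon}{768\,GL}.\tag{4.5}$$

*Proof.* By (4.3), a level-0 step longer than $\Delta_0/2$ decreases $f$ by at least $\epsilon\Delta_0/8-2e_0\ge\epsilon\Delta_0/9$. There are thus $O(GLD/\epsilon^2)$ such steps. The formula for $\Delta_l$ bounds the number of later steps.

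By Lemma 3, the unstopped sequence converges to a point $x^*$ with $\|x^*-y^l\|\le2\Delta_l/3$. Summing (4.3) over the levels above $l$ gives
$$f(x^*)+\epsilon_l\|x^*-y^{l+1}\|\le f(y^{l+1})+e_l.$$
Together with (4.4) and the triangle inequality, this yields
$$f(x^*)\le f(y)+\epsilon_l\|y-x^*\|+4e_l\quad\text{for all }y\in\mathcal B(x^*,\Delta_l/3).$$
Given $y\ne x^*$ in $\mathcal B(x^*,\Delta_0/3)$, choose $l$ with $\Delta_{l+1}/3<\|y-x^*\|\le\Delta_l/3$. By (4.2), $4e_l\le\frac3{16}\epsilon\|y-x^*\|$. This proves (4.5).

It follows that $\operatorname{dist}(0,\partial f(x^*))\le3\epsilon/4$. The output $y^l$ satisfies $\|y^l-x^*\|\le\delta$ and $\|F(y^l)-F(x^*)\|\le\delta$. The chain rule now gives $\chi_\delta(y^l)\le3\epsilon/4+GL\Delta_l\le\epsilon$. ∎

## 5. A Family of Hard Compositions

We construct a valley that descends through $T$ gates, where $T$ is of order $Q$. Each gate opens when an auxiliary argument of $h$ is near a key. A closed gate changes $h$ very little, but it hides the direction in which the valley continues. The map $F$ supplies the right key at every gate, so the only stationary points are at the far end.

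### 5.1. Preliminaries

Let $n$ be large, and let $m$ be the largest perfect square with $3m+1\le n$. From here on, $k=m$ if $p=n$, and $k=1$ if $p=1$. Thus $p/4\le k\le p$.

We use asymptotically good codes [15], padded to length $m$. There are absolute rational constants $R,\beta\in(0,1)$ such that, with $\ell=\lfloor Rm\rfloor$, there is a polynomial-time encoding
$$E:\{0,1\}^\ell\to\{\pm1/\sqrt m\}^m$$
that can be decoded in polynomial time after up to $2\beta m$ sign errors.

Let $\mathbb G$ be a finite abelian group with $|\mathbb G|\le2^{\ell/4}$, whose elements are written as strings in $\{0,1\}^\ell$. The outer function depends on the following data:

* elements $a_1,\dots,a_\ell\in\mathbb G$, which define $H(\omega)=\prod_qa_q^{\omega_q}$ for $\omega\in\{0,1\}^\ell$;
* sign vectors $\xi_1,\dots,\xi_T\in\{\pm1\}^m$, which define the entrywise products $E_i(\omega)=\xi_i\odot E(\omega)$;
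* secrets $s_1,\dots,s_T\in\mathbb G$, with $s_0=1$ and $u_i=E(s_i)$.

We work with points $x=(t,y)$, where $t\in\mathbb R$ and $y=(y^{(0)},y^{(1)},y^{\rm c})\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k$. Any remaining coordinates of $\mathbb R^n$ are ignored. We call $y^{(0)},y^{(1)}$ the *registers* and $y^{\rm c}$ the *clock*. Define
$$N(y)=\sqrt m\|y^{(0)}\|_\infty+\sqrt m\|y^{(1)}\|_\infty+\|y^{\rm c}\|_1,\qquad\|x\|_*=|t|+N(y),$$
so that $\|x\|\le\|x\|_*\le\sqrt n\|x\|$.

Let $t_i=5i-4$ and $S=t_{T+1}$. Let $\mathbf c_i$ be the coordinate vector of $\mathbb R^k$ whose index is congruent to $i$ modulo $k$. We define a continuous piecewise affine path $\gamma$. For $t\le1$ it equals $(u_0,0,\mathbf c_1)$. On $[t_i,t_{i+1}]$ it does the following, in order:

1. In one time unit, it moves register $i\bmod2$ from $0$ to $u_i$.
2. In one time unit, it moves the other register from $u_{i-1}$ to $0$.
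3. In two time units, it moves the clock from $\mathbf c_i$ to $\mathbf c_{i+1}$.
4. It rests for one time unit.

The path is 1-Lipschitz with respect to $N$. Let $d$, $d_0$, and $d_i$ be the $\|\cdot\|_*$-distances to its graph over $[0,S]$, $[0,1]$, and $[t_i,t_{i+1}]$, respectively. By the Lipschitz property, each distance is attained at the time in the interval nearest to $t$.

The start is $x^0=(0,\gamma(0))$ and the gates are $g_i=(t_i,\gamma(t_i))$. Put $C_i(x)=\|x-g_i\|_*$, and note that $C_i\ge d$.

### 5.2. The Valley

Let $\Lambda=1000S$, $0<\eta\le1/\Lambda$, and $\zeta=10^{-6}\eta$. Define a background, a floor, chambers, and a wall by
$$b=10|t|+N(y-\gamma(0)),\quad\Phi=-1-t,\quad V_i=\Phi+\Lambda C_i,\quad W=\Phi+\Lambda(7d-\eta),$$
and let
$$f_0=\min\{b,V_1,\dots,V_T,\max\{\Phi,W\}\}.$$

We have $1\le b-\Phi\le12(S+d)+1$. Consequently, for any $q\ge0$,
$$d(x)\le q+\eta\ \text{ and }\ \Phi(x)+\Lambda q\le b(x)+1\quad\Longrightarrow\quad q+\eta<\tfrac1{20},\tag{5.1}$$
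because the hypotheses give $(\Lambda-12)q\le12S+3$. In particular, $f_0=b\ge0$ wherever $d\ge1/20$. Since $f_0\ge\Phi$ and $f_0(x^0)=-1$, we obtain
$$f_0(x^0)-\inf f_0\le S+1.\tag{5.2}$$

Call $x$ *terminal* if $t>S-1$ and $d(x)<1/20$.

**Lemma 5.** *If $x$ is not terminal, there is a vector $v$ with $\|v\|_*\le10$ such that $\langle\nabla f_0(x'),v\rangle\le-1/2$ for almost every $x'$ in $\mathcal U=\{x':\|x'-x\|_*<\zeta\}$.*

*Proof.* If $d(x)\le\eta/14$, then $f_0=\Phi$ on $\mathcal U$ and $v=(1,0)$ works. Assume from now on that $d(x)>\eta/14$. Then $C_i(x)$ and $\|x-x^0\|_*$ also exceed $\eta/14$.

Call one of $b,\Phi,W,V_1,\dots,V_T$ *active* if it equals $f_0$ somewhere in $\mathcal U$. It suffices to bound the derivative of every active function along $v$. All derivative bounds below hold almost everywhere on $\mathcal U$.

These functions and $f_0$ are $8\Lambda$-Lipschitz for $\|\cdot\|_*$. At $x$, an active function is therefore within $16\Lambda\zeta$ of $f_0$, and two active functions differ by at most $32\Lambda\zeta$. By (5.1), if $V_i$ is active then $C_i(x)<1/20$. Likewise, if any function other than $b$ is active, then $d(x)<1/20$ and hence $t\le S-1$.

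If a 1-Lipschitz function $\phi$ is positively homogeneous about a point $o$, Euler's identity gives
$$\langle\nabla\phi(x'),o-x\rangle\le-\phi(x)+2\zeta.\tag{5.3}$$
The function $d$ is positively homogeneous about $x^0$ on $\{t<1\}$ and about $g_i$ on $\{|t-t_i|<1\}$.

Let $\bar x$ be the point of the graph over $[0,S]$ whose time is nearest to $t$, and put $v^{\rm in}=(\bar x-x)/d(x)$. When $t\le S-1$, the derivative of $d$ along $v^{\rm in}$ is at most $-0.99$. For $t<0$ this is (5.3) about $x^0$. For $t\ge0$, the vector $v^{\rm in}$ has no time component, and we apply (5.3) to $N$, using that $y'-\gamma(t')$ is within $\zeta$ of $y-\gamma(t)$.

*Case 1: no function other than $\Phi$ and $W$ is active.* Take $v=3v^{\rm in}+(1,0)$. The derivative of $\Phi$ is at most $-1$ and that of $d$ is negative.

In the remaining cases $b$ or a chamber is active. Then $\Phi$ is not, because $b-\Phi\ge1$ and $V_i-\Phi>\Lambda\eta/14$ at $x$.

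*Case 2: only $b$ is active, or $t<1/2$.* No chamber is active, so $b$ is. Take $v=(x^0-x)/\|x^0-x\|_*$. Since $b(x)\ge\|x-x^0\|_*$, applying (5.3) to $b/10$ bounds the derivative of $b$ by $-0.99$. If $W$ is active too, then $t<1/2$, and $W+1+\Lambda\eta=7\Lambda d-t$ is homogeneous about $x^0$. Hence
$$\langle\nabla W(x'),x^0-x\rangle\le-W(x)-1-\Lambda\eta+16\Lambda\zeta\le-b(x),$$
and the derivative of $W$ along $v$ is at most $-1$.

*Case 3: the earlier cases fail, and no chamber $V_i$ with $t>t_i$ is active.* Here $1/2\le t\le S-1$. Take $v=3v^{\rm in}-(1,0)$. The derivatives of $b$ and $d$ are at most $-7$ and $-1.97$, and that of $\Phi$ is $1$. If $V_i$ is active, then $t_i-1/20<t\le t_i$, so $\gamma(t)=\gamma(t_i)$. By (5.3) applied to $N$, the derivative of $C_i$ is then also at most $-1.97$. Thus $W$ and any active chamber have derivative at most $1-1.97\Lambda$.

*Case 4: a chamber $V_i$ with $t>t_i$ is active.* No other chamber is active. Take $v=9(g_i-x)/C_i(x)-(1,0)$. Its time component is at most $-1$, so the derivative of $b$ is at most $-10+9$. The derivative of $\Phi$ is at most $10$, and by (5.3) that of $C_i$ is at most $-7$. If $W$ is active, comparing it with $V_i$ gives $7d(x)-14\zeta\ge C_i(x)$. Then (5.3) about $g_i$ bounds the derivative of $7d$ by $-9+7$. Thus $V_i$, and $W$ if it is active, have derivative at most $10-2\Lambda$. ∎

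### 5.3. The Outer Function

Write $[\cdot]_0^1$ for truncation to $[0,1]$. For $w\in\mathbb R^m$, define the lock at gate $i$ by
$$\lambda_i(w)=\max_{\omega\,:\,s_{i-1}H(\omega)=s_i}\Big[2-\frac{2\|w-E_i(\omega)\|_1}{\beta\sqrt m}\Big]_0^1,$$
with $\lambda_i=0$ if there is no such $\omega$. For a given $w$, the bracket is positive for at most one $\omega\in\{0,1\}^\ell$, since positivity forces fewer than $\beta m$ sign errors.

Let $\eta_0=\eta$ and $\eta_i(x,w)=\min\{\eta,C_i(x)+\eta\lambda_i(w)\}$ for $i\ge1$. Define
$$W_i=\Phi+\Lambda(7d_i-\eta_i)_+,\qquad h_0(x,w)=\min\{b,V_1,\dots,V_T,W_0,\dots,W_T\}.$$
The function $h_0$ is piecewise affine. It is $9\Lambda$-Lipschitz in $x$ for $\|\cdot\|_*$, and $(2\Lambda\eta/\beta)$-Lipschitz in $w$. Since $d=\min_id_i$,
$$h_0(x,w)=f_0(x)\quad\text{if }\lambda_i(w)=1\text{ for every }i\text{ with }C_i(x)<\eta.\tag{5.4}$$

We say that $x$ *shows* $s\in\mathbb G$ if one of its registers has the sign pattern of $E(s)$, with all entries of magnitude at least $\eta/(105\sqrt m)$. A terminal point shows $s_T$. The next lemma says that a secret affects $h_0$ only at arguments that already reveal it or one of its neighbors.

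**Lemma 6.** *Let $1\le i\le T$.*

*(a) If $V_i(x)\le b(x)$, then $x$ shows $s_{i-1}$.*

*(b) If $W_i(x,w)\le\min\{b(x),V_i(x)\}$, then one of the following holds:*

1. *$x$ shows $s_i$;*
2. *$x$ shows $s_{i-1}$, and $\lambda_i(w)>0$;*
3. *$x$ shows $s_{i-1}$, and $h_0=W_{i-1}$ near $(x,w)$.*

*Proof.* In (a), (5.1) gives $C_i(x)<1/20$, and one register of $g_i$ equals $u_{i-1}$.

In (b), (5.1) gives $d_i(x)<1/20$. Suppose first that $C_i(x)<\eta/7$. Then $x$ shows $s_{i-1}$. Near $(x,w)$ we have $7d_{i-1}\le7C_i<\eta=\eta_{i-1}$, so $W_{i-1}=\Phi=h_0$. This is the third alternative.

Now suppose that $C_i(x)\ge\eta/7$. Let $t_i+\tau$ be the time in $[t_i,t_{i+1}]$ nearest to $t$, so that $C_i\le d_i+2\tau$.

If $d_i\le4\tau/5$, then $\tau\ge C_i/3\ge\eta/21$. Register $i\bmod2$ is entrywise within $d_i/\sqrt m$ of $\min\{\tau,1\}u_i$. Since $\min\{\tau,1\}-d_i\ge\eta/105$, the point $x$ shows $s_i$.

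If $d_i>4\tau/5$, then $\tau<1/16$, so $x$ shows $s_{i-1}$. Moreover, $W_i\le V_i$ gives
$$2C_i\le2d_i+4\tau<7d_i\le C_i+\eta_i.$$
Thus $\eta_i>C_i$, which forces $\lambda_i(w)>0$. ∎

### 5.4. The Inner Map

Fix a $C^2$ piecewise polynomial $\theta:\mathbb R\to[0,1]$ with rational coefficients, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Define $\varphi(x)\in\mathbb R^T$ by
$$\varphi_i(x)=\theta\Big(\frac{t-t_i}k\Big)\langle\psi(y^{\rm c}),\mathbf c_i\rangle,\qquad\psi(z)=\theta\Big(\frac{\|z\|^2}{4k^2}\Big)z.$$

Near any point, only indices with $|t-t_i|\le2k$ contribute. These are at most $k$ consecutive indices, so their vectors $\mathbf c_i$ are distinct. Thus $\varphi=\Theta(t)\psi(y^{\rm c})$, where the matrix $\Theta$ locally has at most one nonzero entry in each row and column. For $q=0,1,2$, the $q$th derivatives of $\Theta$ and $\psi$ have operator norms $O(k^{-q})$ and $O(k^{1-q})$. Therefore the first derivative of $\varphi$ has norm $O(1)$ and the second has norm $O(1/k)$. With $\mathbf e_i$ the $i$th coordinate vector of $\mathbb R^T$, we also have
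$$\|\varphi(x)-\mathbf e_i\|\le2\eta\quad\text{whenever }C_i(x)<2\eta.\tag{5.5}$$

The *true experiment* draws all $a_q$, all $\xi_i$, and strings $\omega_1,\dots,\omega_T\in\{0,1\}^\ell$ uniformly and independently. It sets
$$s_i=s_{i-1}H(\omega_i).\tag{5.6}$$
It also draws $Z\in\mathbb R^{m\times T}$ with independent $\mathcal N(0,1/m)$ entries. With $\sigma=\beta/10$, let $A$ have columns
$$A_i=E_i(\omega_i)+\sigma Z_i.$$

The entries of $\sqrt m A$ are independent, centered, and uniformly subgaussian. An $m\times k$ matrix of this kind, with $k\le m$, has norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$ [25, Theorem 4.4.5]. Also, $\|Z_i\|\le2$ with probability at least $1-e^{-m/2}$. Call the outcome *regular* if all $\|Z_i\|\le2$ and every block of at most $k$ consecutive columns of $A$ has norm at most $\kappa_A$. For a suitable absolute integer $\kappa_A$, this has probability at least $1-3Te^{-m/2}$.

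It remains to scale the construction. For a large absolute constant $\kappa_\rho$, choose $\rho$ between $\kappa_\rho\sqrt{\delta/(kL)}$ and twice that number. Set
$$T=\Big\lfloor\frac D{280\epsilon\rho}\Big\rfloor,\qquad\eta=\min\Big\{\frac1\Lambda,\frac\sigma{2\kappa_A},\frac{G\delta}{1000D}\Big\},\qquad\kappa=\frac{2n\delta}\zeta.$$
When $Q$ exceeds an absolute constant, $T$ is at most $Q$ and at least a constant multiple of $Q$. The instance has variable $X=\rho x$, starting point $\rho x^0$, and
$$F(X)=\Big(\kappa x,\ \frac\delta\sigma A\varphi(x)\Big),\qquad h(z,z')=40\epsilon\rho\,h_0\Big(\frac z\kappa,\frac{\sigma z'}\delta\Big).\tag{5.7}$$
Here $r\le2n$.

**Lemma 7.** *In a regular outcome of the true experiment, (5.7) satisfies Assumption 1 for every $K\ge K_0$, where $K_0$ is an absolute constant times $n^{3/2}\sqrt{L\delta}\,\big(Q+D/(G\delta)\big)$. Moreover, for every $x$,*
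$$h_0(x',w)=f_0(x')\quad\text{whenever }\|x'-x\|_*<\zeta\text{ and }\|w-A\varphi(x)\|<2\sigma.\tag{5.8}$$

*Proof.* Take $(x',w)$ as in (5.8) with $C_i(x')<\eta$. Then $C_i(x)<2\eta$, and (5.5) gives
$$\|w-E_i(\omega_i)\|<2\sigma+2\eta\kappa_A+2\sigma\le\beta/2.$$
By (5.6), $\lambda_i(w)=1$. So (5.8) follows from (5.4).

In particular, $f(X)=40\epsilon\rho f_0(X/\rho)$. By (5.2), the initial gap is at most $40\epsilon\rho(5T+2)\le D$. The Lipschitz constant of $h$ is at most
$$40\epsilon\rho\Big(\frac{9\Lambda\sqrt n}\kappa+\frac{2\Lambda\eta\sigma}{\beta\delta}\Big)\le\frac{40\epsilon\rho\Lambda\eta}\delta\le\frac{1000D\eta}\delta\le G.$$
The second derivative of $F$ has norm $O(\delta/(k\rho^2))$, which is at most $L$ for large $\kappa_\rho$. Finally, $\|\nabla F\|=O(\kappa/\rho)\le K_0$. ∎

**Lemma 8.** *In a regular outcome of the true experiment, if $X=\rho x$ is $(\delta,\epsilon)$-stationary, then $x$ shows $s_T$.*

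*Proof.* After rescaling, $\mathcal B(F(X),\delta)$ lies inside the open set in (5.8). Every element of $\nabla F(X)\partial_\delta h(F(X))$ is therefore $40\epsilon$ times a convex combination of Clarke subgradients of $f_0$ at points of $\mathcal U$. If $x$ is not terminal, Lemma 5 shows that each such element has norm at least $40\epsilon\cdot\frac12\cdot\frac1{10}=2\epsilon$. Hence $x$ is terminal. ∎

## 6. Lower Bounds

### 6.1. Some Key Remains Unread

For $1\le j\le T$, *experiment $j$* differs from the true experiment in one respect: $s_j$ is drawn uniformly from $\mathbb G$, independently of everything else drawn. The other secrets still obey (5.6), and $F$ is unchanged. We show that an algorithm with few evaluations hardly notices the difference, even if it knows $h$ completely.

**Lemma 9.** *There is an absolute constant $c_0>0$ with the following property. Suppose an algorithm has arbitrary access to $(a,\xi,s)$ and makes at most $c_0T$ evaluations. Suppose that in the true experiment its rescaled output shows $s_T$ with probability at least $1/2$. Then, for uniformly random $j$, its rescaled output in experiment $j$ shows $s_T$ with probability at least $1/4-2^{-\ell/8}$.*

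*Proof.* Each evaluation can be computed from one product $Av$, where $v$ depends only on the query. For $p=n$, take $v=\varphi(x)$. For $p=1$ we have $k=1$, so $F$ and $\nabla F$ at a point involve a single column of $A$.

Let $\Pi$ be the orthogonal projection onto the span of these vectors $v$. Since $\sum_j\|\Pi\mathbf e_j\|^2\le c_0T$, at least half of the indices satisfy $\|\Pi\mathbf e_j\|^2\le2c_0$. Let $\mathcal E_j$ be the event that this inequality holds and the output shows $s_T$. In the true experiment, the average of $\Pr(\mathcal E_j)$ over $j$ is at least $1/4$. It suffices to show that, for each fixed $j$, passing to experiment $j$ changes $\Pr(\mathcal E_j)$ by at most $2^{-\ell/8}$.

By Gram–Schmidt, we may assume that the query vectors $v^1,v^2,\dots$ are orthonormal. Given the discrete data and the earlier answers, $Zv^q$ then has law $\mathcal N(0,\mathrm{Id}/m)$. The $q$th answer is
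$$\sum_{i\ne j}v_i^qE_i(\omega_i)+\big(v_j^qE_j(\omega_j)+\sigma Zv^q\big).\tag{6.1}$$
Stop the run before any query that would make $\sum_q(v_j^q)^2$ exceed $2c_0$. The stopped run determines whether $\mathcal E_j$ occurs.

Let $\mathsf B$ be an independent standard Brownian motion in $\mathbb R^m$, and put
$$Y(u)=uE(\omega_j)+\frac{\sigma}{\sqrt m}\mathsf B(u),\qquad0\le u\le2c_0.$$
To generate the parenthesis in (6.1), take the increment of $Y$ over the next interval of length $(v_j^q)^2$, divide it by $v_j^q$, and multiply it entrywise by $\xi_j$. If $v_j^q=0$, use fresh noise instead. The interval lengths are determined by the past, so the strong Markov property shows that this reproduces the law of the stopped run.

The path $Y$ is determined by $Y^*=Y(2c_0)$ and a Brownian bridge independent of $(\omega_j,Y^*)$. In both experiments, the indicator of $\mathcal E_j$ is therefore the same function of the triple
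$$(a,\ Y^*,\ s_js_{j-1}^{-1})$$
and of variables that are independent of this triple and have the same law. The last entry of the triple is $H(\omega_j)$ in the true experiment. It is an independent uniform element in experiment $j$.

Two distinct strings collide under $H$ with probability $1/|\mathbb G|$ over $a$, and $a$ is independent of $(\omega_j,Y^*)$. The generalized leftover hash lemma [8, Lemma 2.4] then bounds the total variation distance between the two triples by $\frac12\sqrt{|\mathbb G|P}$, where
$$P=\mathbb E\max_\omega\Pr(\omega_j=\omega\mid Y^*).$$

After normalization, the coordinates of $Y^*$ given $\omega_j$ are independent with laws $\mathcal N(\pm\varrho,1)$, where $\varrho=\sqrt{2c_0}/\sigma$. The maximum of these two densities has integral at most $1+\varrho$. Maximizing over all sign vectors, in place of codewords only, gives $P\le2^{-\ell}(1+\varrho)^m$. For a small absolute $c_0$, this is at most $2^{-\ell/2}$. The total variation distance is then at most $2^{-\ell/8}$. ∎

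### 6.2. Sampled Outer Functions

**Theorem 10.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $p\in\{1,n\}$. Let $n\ge n_0$, let $G,L,D,\delta,\epsilon>0$ satisfy $1/c\le Q\le e^{cn}$, and let $K\ge K_0$. Consider a randomized algorithm that accesses $h$ through at most $e^{cn}$ local queries. Suppose it returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance of Assumption 1 with $r\le2n$ and piecewise affine $h$. Then in the worst case it makes more than*
$$c\,\frac D\epsilon\sqrt{\frac{pL}\delta}$$
*evaluations.*

*Proof.* Suppose not, and enforce both query budgets on all inputs. Take $\mathbb G$ cyclic of order $2^{\lfloor\ell/4\rfloor}$. For small $c$ and large $n$, we have $cQ\le c_0T$, and the true experiment is regular with probability at least $3/4$. By Lemmas 7 and 8, the output shows $s_T$ with probability at least $1/2$. By Lemma 9, there is a $j$ for which it does so in experiment $j$ with probability at least $1/5$.

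In that experiment, define
$$h_0^{<j}=\min\{b,V_1,\dots,V_j,W_0,\dots,W_{j-1}\}.$$
This function involves only $a$, $\xi$, and $s_0,\dots,s_{j-1}$. Call $(x,w)$ a *hit* if $x$ shows some $s_i$ with $i\ge j$, or if $\lambda_j(w)>0$.

If $(x,w)$ is not a hit, then $h_0=h_0^{<j}$ near $(x,w)$. When no omitted term attains the minimum, this follows by continuity. When one does, Lemma 6 leaves only the third alternative with $i=j$, and then $h_0=W_{j-1}$ nearby.

Run the algorithm with $h_0^{<j}$ in place of $h_0$. Its queries and output are then independent of $s_j$. Fix all random choices other than $s_j$. For each $i\ge j$, the secret $s_i$ is a fixed translate of $s_j$, so a given register shows $s_i$ for at most one value of $s_j$. Similarly, a given $w$ has $\lambda_j(w)>0$ for at most one value of $s_j$. The probability that some query is a hit, or that the output shows $s_T$, is therefore at most
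$$\frac{(e^{cn}+1)(2T+1)}{|\mathbb G|}<\frac15$$
for small $c$ and large $n$. The two runs coincide unless a hit occurs, so this is a contradiction. ∎

When $\delta\le\epsilon^2/(pG^2L)$, the term $Q$ dominates in Theorem 2. Under the hypotheses of both theorems, the optimal number of evaluations is then $\Theta(Q)$ for every budget of local queries between that of Algorithm 1 and $e^{cn}$.

### 6.3. Known Outer Functions

In applications $h$ is known, and an algorithm may inspect its formula. We now write $h_0$ as a circuit that recognizes the secrets without listing them.

**Lemma 11.** *Suppose we are given $a$, $\xi$, a rational $\eta$, and Boolean circuits that multiply in $\mathbb G$, test whether a string equals $s_i$, and map $s_i$ to $s_{i-1}$, for each $i$. Then a circuit for $h_0$ can be constructed in time polynomial in $n$, $T$, and the size of these data.*

*Proof.* Affine operations and maxima simulate Boolean gates on inputs in $\{0,1\}$. The functions $b$ and $W_0$ involve no secret. Given the sign bits of $u_{i-1}$ and $u_i$, the functions $C_i$ and $d_i$ have small circuits. The only products they require are of a number $\tau\in[0,1]$ with a bit, and such a product equals the minimum of its factors. We express $b-h_0$ as the maximum of $0$, $b-W_0$, and polynomially many candidates.

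*Reading the input.* Consider each choice of an index $i$, a register, and a threshold $\vartheta_q=q/(2m^{3/2})$ with $0\le q\le m$. Decode the signs of the register to a string $\tilde s$. Decode the signs of the entries of $\xi_i\odot w-\vartheta_q$ to a string $\tilde\omega$.

* If $\tilde s=s_{i-1}$, form the value $b-V_i$.
* If $\tilde s=s_i$, or if $\tilde s=s_{i-1}$ and $\tilde sH(\tilde\omega)=s_i$, then both secrets are available. Form the value $b-W_i$, with the maximum defining $\lambda_i$ restricted to $\omega=\tilde\omega$.

Restricting that maximum can only increase $W_i$. Hence no value formed exceeds $b-h_0$, which by (5.1) is at most $\Lambda$.

There are $m+1$ thresholds and $m$ entries, so some threshold is at distance at least $1/(4m^{3/2})$ from all entries of $\xi_i\odot w$. Suppose $\lambda_i(w)>0$, with maximizer $\omega$. For any threshold, each wrong sign contributes at least $1/(2\sqrt m)$ to $\|w-E_i(\omega)\|_1<\beta\sqrt m$. There are thus fewer than $2\beta m$ errors, and $\tilde\omega=\omega$.

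Put $\mu=\min\{\eta/(105\sqrt m),1/(4m^{3/2})\}$. By Lemma 6, either $h_0$ equals $b$ or $W_0$, or some choice forms exactly $b-h_0$ while reading only signs of numbers of magnitude at least $\mu$. In the third alternative of that lemma, we use the index $i-1$.

*Making the reading continuous.* Replace the sign bit of a number $z$ by $[\frac12+z/\mu]_0^1$, which is exact when $|z|\ge\mu/2$. Let $z_{\min}$ be the least magnitude among the numbers read for a given choice. Each value yields the candidate
$$\min\big\{\text{value},\ \Lambda\cdot(\text{bit indicating that its test passed}),\ \Lambda(2z_{\min}/\mu-1)\big\}.$$
If $z_{\min}\le\mu/2$, the candidate is nonpositive. Otherwise all bits are exact, and the candidate is at most $b-h_0$. If $z_{\min}\ge\mu$ and the test passes, the candidate equals the value. The maximum is therefore $b-h_0$ everywhere. ∎

We use the following standard hypothesis [1, 6]. A prime $P$ is *safe* if $(P-1)/2$ is prime.

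**Assumption 2 (strong RSA).** *Let $\mathsf N$ be the product of two distinct random safe primes of equal length, and let $\mathsf y$ be uniform in $\mathbb Z_{\mathsf N}^*$. No randomized polynomial-time algorithm finds, with nonnegligible probability, an integer $e>1$ and an $e$th root of $\mathsf y$ modulo $\mathsf N$.*

**Theorem 12.** *Let Assumption 2 hold. There is an absolute constant $c>0$ such that the following holds for $p\in\{1,n\}$. Let $G=L=D=1$, let $\epsilon=n^{-q_1}$ and $\delta=n^{-q_2}$ for fixed positive integers $q_1,q_2$, and let $K=\lceil K_0\rceil$, which is polynomially bounded in $n$. No randomized algorithm that receives a circuit for $h$ has all three of the following properties for all large $n$ and all instances of Assumption 1 with $r\le2n$:*

1. *It runs in time polynomial in $n$ and the length of the circuit.*
2. *It returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$.*
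3. *It makes at most $c\sqrt p\,\epsilon^{-1}\delta^{-1/2}$ evaluations.*

*Proof.* Suppose such an algorithm exists, and enforce its time and evaluation budgets on all inputs. Given $\mathsf N$, take $\mathbb G=\mathbb Z_{\mathsf N}^*$ and the least $n$ with $2^{\ell/4}\ge\mathsf N$. Then $n=\Theta(\log\mathsf N)$ and $T$ is polynomial in $n$. Choose $\rho$ rational, of polynomial bit length.

*The circuit.* Let $\pi_1,\dots,\pi_T$ be the first $T$ odd primes, and let $\pi$ be their product. For large $\mathsf N$, the number $\pi$ is coprime to $|\mathbb G|$, because the factors of $\mathsf N$ are safe primes. Thus $s\mapsto s^\pi$ is a bijection of $\mathbb G$. By the Chinese remainder theorem, choose $0\le\alpha_i<\pi$ with
$$\alpha_i\equiv0\pmod{\pi_i},\qquad\alpha_i\equiv1\pmod{\pi_q}\quad(q\ne i).$$
These integers have polynomial length. Define
$$\mathrm{tag}_i=s_i^\pi,\qquad\mathrm{link}_i=s_{i-1}s_i^{-\alpha_i}.$$
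The tag gives an equality test for $s_i$, and the link computes $s_{i-1}$ from $s_i$. Lemma 11 therefore builds a circuit for $h$ from $\mathsf N$, $a$, $\xi$, the tags, and the links.

For fixed $\mathsf N$, this circuit is a function of $(a,\xi,s)$. As in the proof of Theorem 10, Lemmas 7–9 show that for uniformly random $j$, the output in experiment $j$ shows $s_T$ with probability at least $1/5$.

*The reduction.* Given the challenge $\mathsf y$, draw $j$, $a$, $\xi$, $\omega$, and $Z$. These determine $F$ and $s_0,\dots,s_{j-1}$. Let $s_j$ be the unknown $\pi_j$th root of $\mathsf y$. It is uniform and independent of these draws, as experiment $j$ requires. For $i\ge j$ we have $s_i=s_jP_i$, where $P_i=\prod_{j<q\le i}H(\omega_q)$ is known.

The tags and links with $i<j$ are computed directly. The others are
$$\mathrm{tag}_i=\mathsf y^{\pi/\pi_j}P_i^\pi\quad(i\ge j),\qquad\mathrm{link}_j=s_{j-1}\,\mathsf y^{-\alpha_j/\pi_j},$$
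$$\mathrm{link}_i=\mathsf y^{(1-\alpha_i)/\pi_j}P_{i-1}P_i^{-\alpha_i}\quad(i>j).$$
All exponents are integers. We can thus build the circuit of experiment $j$ without knowing $s_j$.

Only $Z$ is not a finite object. Each entry of an answer from $F$ is a known rational plus a linear form in $Z$ whose coefficients are rationals of polynomial length. The entry is therefore either known exactly or has a density bounded by $2^{\mathrm{poly}(n)}$. There are only $2^{\mathrm{poly}(n)}$ possible queries and digit positions. By a union bound, polynomially many digits of $Z$ determine every digit that the algorithm can read, except with exponentially small probability. These digits of $Z$ can be sampled in polynomial time with exponentially small error.

Run the algorithm, decode both registers of its output, and divide each result by $P_T$. With probability at least $1/5-o(1)$, one of the two quotients is a $\pi_j$th root of $\mathsf y$, which we can check. This contradicts Assumption 2. ∎

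For example, take $p=n$, $\epsilon=1/n$, and $\delta=n^{-q}$ with $q>3$. Algorithm 2 uses $O(n^3)$ evaluations for every fixed $q$. Under Assumption 2, a polynomial-time algorithm needs order $n^{(q+3)/2}$ evaluations. Algorithm 1 attains that order with polynomially many arithmetic operations.

## 7. Discussion

Manifold sampling does not need a convex outer function, but nonconvexity has a definite price. When $h$ is convex, the subproblems of Algorithm 2 are tractable, and the radius $\delta$ enters the evaluation count only through a double logarithm. When $h$ is nonconvex, the same count remains possible with unlimited computation. In the settings of Theorems 10 and 12, however, an efficient method must pay order $(D/\epsilon)\sqrt{pL/\delta}$. For $\delta\le\epsilon^2/(pG^2L)$, manifold sampling pays no more.

The separation also holds for other notions of stationarity. On the hard instances, $f(X)=40\epsilon\rho f_0(X/\rho)$. By Lemma 5, every Goldstein stationary point of $f$ with radius $\rho\zeta/(2\sqrt n)$ and tolerance $\epsilon$ is terminal after rescaling. Both lower bounds therefore apply to that notion at that radius, which is inverse polynomial in the setting of Theorem 12. Theorem 4 reaches such a point with a doubly logarithmic dependence on the radius.

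Three limitations remain. First, the hard instances have polynomially large Jacobians. The evaluation count in Theorem 2 does not depend on $K$, but we do not know whether it can be improved when $K$ is a fixed constant. Second, our lower bounds concern the term $Q$, and we make no optimality claim where $pGLD/\epsilon^2$ dominates. Third, the hard outer functions are artificial. It would be useful to know which outer functions arising in practice, such as quantiles and censored losses, admit the doubly logarithmic rate in polynomial time.
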